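\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\gi}{\textsc{Graph Inspection}}
\newcommand{\MLD}{\textsc{Multilinear Detection}}
\newcommand{\sieve}{\textsf{Sieve}}
\newcommand{\collect}{\textsf{Collect}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}

\title{\Large A Parity Approach to Space-Efficient Graph Inspection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\gi{} asks for a lightest closed walk from a given vertex of an undirected
graph that sees at least $t$ colors from a set $\C$. For nonnegative integer
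weights and a given bound $\ell\ge 1$ on the optimum, Bentert \emph{et al.}
solve it with constant success probability in
$\Ot(2^t(\ell t^3n^2+t^3|\C|n))$ time and $\Ot(\ell tn^2+t|\C|n)$ space, where
$n$ is the number of vertices. Their proof uses arithmetic circuits, multilinear
detection, and tree certificates. We give a short, direct proof. It combines a
known parity argument, that a homogeneous linear system over $\F_2$ has an odd
number of solutions exactly when it has only one, with a greedy rule for
building the walk. Under the same assumptions, the resulting algorithm takes
$\Ot(2^t(\ell m+|\C|(n+t)))$ time and $\Ot(\ell n+m+|\C|(n+t))$ space on graphs
with $m$ edges.
\end{abstract}

\section{Introduction}\label{sec:intro}

A robot inspecting a structure must find a cheap tour from which enough points
of interest are visible. Mizutani \emph{et al.}~\cite{mizutani} formalized this
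task as \gi{}: vertices are configurations, colors are points of interest, and
the tour must see at least $t$ colors of the color set $\C$. Their dynamic
program stores a table of size exponential in $|\C|$. Bentert \emph{et
al.}~\cite[Theorem~9.1]{bentert} removed the exponential memory requirement. If
the weights are nonnegative integers and some solution has weight at most
$\ell$, their randomized algorithm finds an optimal walk with constant
probability using
\begin{equation}\label{eq:old}
 \Ot\bigl(2^t(\ell t^3n^2+t^3|\C|n)\bigr)\text{ time}
 \qquad\text{and}\qquad
 \Ot\bigl(\ell tn^2+t|\C|n\bigr)\text{ space}.
\end{equation}
They pass to the metric closure, encode its walks in a $t$-layer arithmetic
circuit, and apply an algorithm for \MLD{}. They develop tree certificates to
show that the desired monomials survive, and they recover a certificate by
binary search at the addition gates.

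The aim of this paper is a simpler proof of that theorem. Ours has three short
lemmas and uses none of the constructions just listed. From the literature it
needs only Dijkstra's algorithm, the Schwartz--Zippel lemma, and an explicit
finite field.

\medskip
\noindent\textbf{Counting Walks Modulo Two.}
Give each color a random vector in $\F_2^t$. For $x\in\F_2^t$, let $G_x$ be the
subgraph induced by the vertices all of whose colors are orthogonal to $x$. A
walk lies in an odd number of these subgraphs precisely when its colors span
$\F_2^t$. This is impossible for a walk with fewer than $t$ colors, and it has
probability at least $1/4$ for any other walk. So it suffices to sum over the
walks of each $G_x$, which is an ordinary dynamic program, and add the results
in characteristic two (Section~\ref{sec:sieve}).

The ingredients of this step are known. Random binary vectors and parity are due
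to Koutis~\cite{koutis}, and random coefficients from an extension field to
Williams~\cite{williams}; Hassidim \emph{et al.}~\cite{hassidim} added weights.
Closest to our argument are lecture notes of Nederlof~\cite{nederlof}, which use
the same orthogonal subgraphs to count, modulo two, the $k$-paths whose vertex
vectors are linearly independent. Lemma~\ref{lem:parity} is that argument. Our
observation is that it tests for \emph{spanning}, however many vectors a walk
meets and however often it meets them. This is just what \gi{} requires.
Extracting a multilinear monomial, as in~\cite{bentert}, means selecting exactly
$t$ occurrences of colors along the walk, which is why the circuit has layers.
We never make that selection. Determinantal sieving~\cite{eiben} also detects
spanning sets, for more general matroids, but we do not need it.

\medskip
\noindent\textbf{Building the Walk.}
A solution can be extracted by repeated calls to a decision
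procedure~\cite{bkk}, or from a certificate as in~\cite{bentert}. We use a
greedy rule instead. One pass of the dynamic program estimates the cost of
finishing the tour from \emph{every} vertex. We move to the best vertex that
offers a new color and repeat (Section~\ref{sec:algorithm}). The dimension of
the vector space drops each time, so the running times form a geometric series.
Reading off all vertices at once is the vertex localization
of~\cite{kaski,thejaswi}, and reading off all weights at once appears
in~\cite{bentert}. Cutting a tour into shortest paths that end at new colors
underlies the dynamic program of~\cite{mizutani}.

Section~\ref{sec:main} combines the two steps. Under the assumptions
of~\eqref{eq:old}, we find an optimal walk with probability at least $2/3$ in
$\Ot(2^t(\ell m+|\C|(n+t)))$ time and $\Ot(\ell n+m+|\C|(n+t))$ space. These
bounds imply~\eqref{eq:old}. The graph need not be complete or metric, edges of
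weight zero are allowed, and no all-pairs shortest path computation is made.

\section{Preliminaries}\label{sec:prelims}

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices and $m$
edges. A \emph{walk} $W=(v_0,\dots,v_p)$, with $p\ge0$, may repeat vertices and
edges. Its weight $w(W)$ counts edges with multiplicity, and its set of colors
is $\chi(W)=\bigcup_{i=0}^p\chi(v_i)$. We write $d(u,v)$ for the least weight of
a $u$--$v$ walk. The notation $\Ot$ suppresses factors polylogarithmic in $n$,
$\ell$, and $|\C|$.

\begin{center}
\fbox{\begin{tabular}{@{}lp{0.76\linewidth}@{}}
\multicolumn{2}{@{}l}{\gi{} (integer weights)}\\[2pt]
\emph{Input:} & A graph $G$ with weights $w\colon E\to\mathbb{Z}_{\ge0}$ and
color sets $\chi\colon V\to2^{\C}$, a start vertex $s$, and an integer
$t\ge1$.\\
\emph{Problem:} & Among the $s$--$s$ walks $W$ with $|\chi(W)|\ge t$, called
\emph{solutions}, find one of least weight.
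\end{tabular}}
\end{center}

We are also given an integer $\ell\ge1$ such that the least weight $\opt$ of a
solution is at most $\ell$. As in~\cite{bentert}, we take $G$ to be connected
and $\chi(s)=\emptyset$; otherwise, keep the component of $s$, delete the colors
of $s$ everywhere, and lower $t$ accordingly. Since a solution exists,
$t\le|\C|$ and $2\le n\le2m$. Weights above $\ell$ are replaced by $\ell+1$,
which does not change the optimal solutions.

\smallskip
\noindent\textbf{Completion costs.}
For $A\subseteq\C$ and $v\in V$, define
\[
 f_A(v)=\min\{\,w(W) : W\text{ is a $v$--$s$ walk and }|A\cup\chi(W)|\ge t\,\}.
\]
This is the cost of finishing a tour from $v$ when the colors in $A$ are already
collected. Enlarging $A$ cannot increase it. Moreover, $f_\emptyset(s)=\opt$,
and $f_A(v)=d(v,s)$ whenever $|A|\ge t$.

\smallskip
\noindent\textbf{Fields and polynomials.}
Fix a field $\F$ of characteristic two with $|\F|\ge2\ell$ and
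$\log|\F|=\Oh(\log 2\ell)$, so that field operations take $\Ot(1)$ time. One may
take $\F_2[z]/(z^{2\cdot3^j}+z^{3^j}+1)$ for the least $j$ that makes it large
enough, since this trinomial is irreducible for every
$j\ge0$~\cite[Theorem~1.1.28]{vanlint}. By the Schwartz--Zippel
lemma~\cite{schwartz,zippel}, a nonzero polynomial over $\F$ of total degree at
most $\ell$ vanishes at a uniformly random point with probability at most
$\ell/|\F|\le1/2$.

\section{Sieving for Spanning Walks}\label{sec:sieve}

Suppose that each color $c$ has been given a vector $a_c\in\F_2^k$. Call a walk
$W$ \emph{spanning} if $\{a_c:c\in\chi(W)\}$ spans $\F_2^k$. For $x\in\F_2^k$,
let $G_x$ be the subgraph of $G$ induced by
\[
 V_x=\{\,v\in V:\langle a_c,x\rangle=0\text{ for all }c\in\chi(v)\,\}.
\]

\begin{lemma}[cf.~\cite{koutis,nederlof}]\label{lem:parity}
A walk lies in $G_x$ for an odd number of $x\in\F_2^k$ if and only if it is
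spanning.
\end{lemma}

\begin{proof}
The walk $W$ lies in $G_x$ exactly when $\langle a_c,x\rangle=0$ for all
$c\in\chi(W)$. If these vectors $a_c$ have rank $r$, the system has $2^{k-r}$
solutions. This number is odd if and only if $r=k$.
\end{proof}

With random vectors, the lemma lets us estimate all completion costs at once.

\begin{lemma}\label{lem:sieve}
Let $A\subseteq\C$ and $k=t-|A|\ge1$. There is a randomized procedure
$\sieve(A)$ that returns a value $g(v)\in\{0,\dots,\ell,\infty\}$ for every
$v\in V$ such that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
 \item $g(v)\ge f_A(v)$ always, and
 \item for each fixed $v$ with $f_A(v)\le\ell$, we have $g(v)=f_A(v)$ with
 probability at least $1/8$.
\end{enumerate}
It takes $\Ot(2^k(\ell m+|\C|(n+k)))$ time and $\Ot(\ell n+m+|\C|(n+k))$ space.
\end{lemma}

\begin{proof}
First contract each component formed by the zero-weight edges into one vertex
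carrying all its colors. Delete loops, and keep a lightest edge from each
parallel class. Projecting a walk to the new graph adds no weight and loses no
colors. Conversely, a walk in the new graph lifts with the same weight and
colors, because each component can be toured for free. Thus $f_A(v)$ equals the
completion cost at the image of $v$, and we may assume in this proof that all
weights are positive. (We will not use $\chi(s)=\emptyset$.)

\smallskip
\emph{The polynomials.}
Set $a_c=0$ for $c\in A$, and choose the other vectors $a_c\in\F_2^k$
independently and uniformly. Introduce a variable $y_{v,h}$ for each $v\in V$
and $1\le h\le\ell$. To a walk $W=(v_0,\dots,v_p)$ with $v_p=s$ and
$w(W)\le\ell$, assign the monomial
\[
 \mu(W)=\prod_{i=0}^{p-1}y_{v_i,h_i},
 \qquad\text{where } h_i=w\bigl((v_i,\dots,v_p)\bigr).
\]
Since weights are positive integers, $\ell\ge h_0>\dots>h_{p-1}\ge1$. Hence
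$\mu(W)$ has degree at most $\ell$, and sorting its variables by their second
index recovers $W$. So distinct walks have distinct monomials.

For $0\le h\le\ell$, let $P_x(v,h)\in\F[y]$ be the sum of $\mu(W)$ over all
$v$--$s$ walks of weight exactly $h$ in $G_x$. It is zero if $v\notin V_x$. If
$v\in V_x$, then $P_x(v,0)$ is $1$ for $v=s$ and $0$ otherwise, and splitting
off the first edge gives
\begin{equation}\label{eq:rec}
 P_x(v,h)=y_{v,h}\sum_{\substack{u\,:\,vu\in E\\ w(vu)\le h}}
 P_x\bigl(u,h-w(vu)\bigr)\qquad(1\le h\le\ell).
\end{equation}
As $\F$ has characteristic two, Lemma~\ref{lem:parity} yields
\begin{equation}\label{eq:sum}
 Q(v,h):=\sum_{x\in\F_2^k}P_x(v,h)
 =\sum_{\substack{W\text{ a spanning $v$--$s$ walk}\\ w(W)=h}}\mu(W).
\end{equation}
The monomials on the right are distinct. Therefore $Q(v,h)$ is a nonzero
polynomial if and only if there is a spanning $v$--$s$ walk of weight $h$.

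\smallskip
\emph{The procedure.}
Substitute independent uniform elements of $\F$ for the variables. For each $x$
in turn, fill the table $P_x$ by~\eqref{eq:rec} in order of increasing $h$, add
it to a running total, and discard it. The final total holds the values of all
$Q(v,h)$. Return as $g(v)$ the least $h$ for which the value of $Q(v,h)$ is
nonzero, or $\infty$ if there is none.

\smallskip
\emph{Correctness.}
If $g(v)=h<\infty$, there is a spanning $v$--$s$ walk of weight $h$. At least
$k$ of its colors have nonzero vectors and so lie outside $A$. Thus
$f_A(v)\le h$, which is~(i).

For~(ii), fix a walk attaining $h=f_A(v)\le\ell$, and fix $k$ of its colors
outside $A$. Their vectors are linearly independent with probability
\[
 \prod_{i=1}^k(1-2^{-i})\;\ge\;\frac12\Bigl(1-\sum_{i\ge2}2^{-i}\Bigr)=\frac14 .
\]
For every such choice of vectors the walk is spanning, so $Q(v,h)$ is a nonzero
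polynomial of degree at most $\ell$. Its value is then nonzero with probability
at least $1/2$. In that event $g(v)\le h$, and~(i) gives equality.

\smallskip
\emph{Time and space.}
The contraction takes $\Ot(m+|\C|n)$ time. For each $x$, we compute all inner
products in $\Ot(k|\C|)$ time and then $V_x$ in $\Ot(|\C|n)$ time. The table
takes $\Oh(\ell m)$ field operations. We store the colored graph, the vectors
$a_c$, and three tables of $\Oh(\ell n)$ field elements: the values of the
variables, the current $P_x$, and the running total.
\end{proof}

\section{Algorithm for \gi{}}\label{sec:algorithm}

The algorithm grows a walk in the original, uncontracted graph. It chooses each
destination using the estimates from \sieve{}.

\medskip
\noindent\textbf{Algorithm \collect:}

\noindent\emph{Input:} An instance of \gi{} and a bound $\ell$, as in
Section~\ref{sec:prelims}.

\noindent\emph{Output:} A solution.
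\begin{enumerate}[label=(\arabic*)]
 \item Set $W=(s)$ and $\theta=\lceil8\ln(3t)\rceil$.
 \item While $|\chi(W)|<t$, perform the following \emph{round}, in which
 $A=\chi(W)$ and $u$ is the last vertex of $W$.
 \begin{enumerate}[label=(\alph*)]
  \item Run $\sieve(A)$ independently $\theta$ times. For each vertex $v$, let
  $g(v)$ be the smallest value returned.
  \item Run Dijkstra's algorithm from $u$. Among the vertices $v$ with
  $\chi(v)\not\subseteq A$, choose one that minimizes $d(u,v)+g(v)$. Break ties
  arbitrarily, also at $\infty$.
  \item Extend $W$ by a shortest $u$--$v$ path.
 \end{enumerate}
 \item Extend $W$ by a shortest path back to $s$, and return it.
\end{enumerate}

Step~(2b) always has a candidate, because a solution exists and $|A|<t$. For a
walk $W$ from $s$ to $u$, let
\[
 \Phi(W)=w(W)+f_{\chi(W)}(u),
\]
the weight of the best solution that begins with $W$.

\begin{lemma}\label{lem:round}
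Suppose a round starts with a walk $W$ satisfying $\Phi(W)\le\opt$. With
probability at least $1-1/(3t)$, it ends with a walk $W'$ satisfying
$\Phi(W')\le\opt$.
\end{lemma}

\begin{proof}
Fix a $u$--$s$ walk attaining $f_A(u)$. Since $|A|<t$, it has a first vertex
$v^*$ with $\chi(v^*)\not\subseteq A$. The vertices before $v^*$ add nothing to
$A$, so the part of the walk from $v^*$ onward, together with $A$, still has at
least $t$ colors. Hence
\[
 d(u,v^*)+f_A(v^*)\le f_A(u)\le\opt\le\ell .
\]
By Lemma~\ref{lem:sieve}, we have $g\ge f_A$ everywhere, and $g(v^*)=f_A(v^*)$
except with probability $(7/8)^\theta\le e^{-\theta/8}\le1/(3t)$. When this
equality holds, the vertex $v$ chosen in Step~(2b) satisfies
\[
 d(u,v)+f_A(v)\le d(u,v)+g(v)\le d(u,v^*)+g(v^*)\le f_A(u).
\]
Since $\chi(W')\supseteq A$, it follows that
$\Phi(W')\le w(W)+d(u,v)+f_A(v)\le\Phi(W)$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

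\begin{theorem}\label{thm:main}
Given an instance of \gi{} with nonnegative integer weights, and an integer
$\ell\ge1$ such that some solution has weight at most $\ell$, \collect{} returns
a solution that is optimal with probability at least $2/3$. It uses
\[
 \Ot\bigl(2^t(\ell m+|\C|(n+t))\bigr)\text{ time}
 \qquad\text{and}\qquad
 \Ot\bigl(\ell n+m+|\C|(n+t)\bigr)\text{ space}.
\]
In particular, it runs in $\Ot(2^t(\ell t^3n^2+t^3|\C|n))$ time and
$\Ot(\ell tn^2+t|\C|n)$ space.
\end{theorem}

\begin{proof}
Every round adds a color. So there are at most $t$ rounds, and the output is
always a solution. Initially $\Phi(W)=f_\emptyset(s)=\opt$. By
Lemma~\ref{lem:round} and a union bound, $\Phi(W)\le\opt$ still holds after the
last round with probability at least $2/3$. At that point $|\chi(W)|\ge t$, so
$\Phi(W)=w(W)+d(u,s)$, where $u$ is the last vertex of $W$. This is the weight
of the output.

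A round with $k=t-|A|$ makes $\theta=\Ot(1)$ calls to \sieve{} and spends
$\Ot(m+|\C|n)$ time on everything else. Step~(3) takes $\Ot(m)$ time. Different
rounds have different values of $k\in\{1,\dots,t\}$, and
$\sum_{k=1}^t2^k<2^{t+1}$, so Lemma~\ref{lem:sieve} gives the time bound. All
calls reuse the same space. The walk consists of at most $t+1$ paths and so has
$\Oh(tn)\subseteq\Oh(|\C|n)$ vertices, which gives the space bound. The last
statement follows from $m\le n^2$ and $n+t\le2tn$.
\end{proof}

\section{Conclusion}

The space-efficient algorithm of Bentert \emph{et al.} can be replaced by one
recurrence, summed over $2^t$ induced subgraphs, and a greedy loop. The
simplification is specific to walks: we do not reprove their results on general
circuits, which are not needed for Theorem~\ref{thm:main}. As in their theorem,
time and space grow linearly with the numerical value of $\ell$. We have not
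implemented \collect{}, and a comparison on the instances of~\cite{bentert}
would be a natural next step.

\begin{thebibliography}{99}

\bibitem{bentert}
{\sc M.~Bentert, D.~Coimbra Salomao, A.~Crane, Y.~Mizutani, F.~Reidl, and
B.~D. Sullivan}, {\em A space-efficient algebraic approach to robotic motion
planning}, arXiv:2409.08219, 2024.

\bibitem{bkk}
{\sc A.~Bj\"orklund, P.~Kaski, and {\L}.~Kowalik}, {\em Fast witness extraction
using a decision oracle}, in Proc. ESA, 2014; arXiv:1508.03572.

\bibitem{eiben}
{\sc E.~Eiben, T.~Koana, and M.~Wahlstr\"om}, {\em Determinantal sieving}, in
Proc. SODA, 2024, pp.~377--423; arXiv:2304.02091.

\bibitem{hassidim}
{\sc A.~Hassidim, O.~Keller, M.~Lewenstein, and L.~Roditty}, {\em Finding the
minimum-weight $k$-path}, arXiv:1307.2415, 2013.

\bibitem{kaski}
{\sc P.~Kaski, J.~Lauri, and S.~Thejaswi}, {\em Engineering motif search for
large motifs}, in Proc. SEA, 2018, pp.~28:1--28:19.

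\bibitem{koutis}
{\sc I.~Koutis}, {\em Faster algebraic algorithms for path and packing
problems}, in Proc. ICALP, 2008, pp.~575--586.

\bibitem{vanlint}
{\sc J.~H. van Lint}, {\em Introduction to Coding Theory}, 3rd ed., Springer,
1999.

\bibitem{mizutani}
{\sc Y.~Mizutani, D.~Coimbra Salomao, A.~Crane, M.~Bentert, P.~G. Drange,
F.~Reidl, A.~Kuntz, and B.~D. Sullivan}, {\em Leveraging fixed-parameter
tractability for robot inspection planning}, arXiv:2407.00251, 2024.

\bibitem{nederlof}
{\sc J.~Nederlof}, {\em Isolation, vector coding and counting modulo 2},
Lecture~12 of 2MMD30: Graphs and Algorithms, with exercise solutions, 2016.
\url{https://webspace.science.uu.nl/~neder003/2MMD30/lecturenotes/L12/L12.pdf}.

\bibitem{schwartz}
{\sc J.~T. Schwartz}, {\em Fast probabilistic algorithms for verification of
polynomial identities}, J. ACM, 27 (1980), pp.~701--717.

\bibitem{thejaswi}
{\sc S.~Thejaswi, A.~Gionis, and J.~Lauri}, {\em Finding path motifs in large
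temporal graphs using algebraic fingerprints}, arXiv:2001.07158, 2020.

\bibitem{williams}
{\sc R.~Williams}, {\em Finding paths of length $k$ in $O^*(2^k)$ time},
Inform. Process. Lett., 109 (2009), pp.~315--318.

\bibitem{zippel}
{\sc R.~Zippel}, {\em Probabilistic algorithms for sparse polynomials}, in
Proc. EUROSAM, 1979, pp.~216--226.

\end{thebibliography}
\end{document}
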